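# ALTERNATING LMI METHODS FOR NON-CONVEX MAXIMUM EIGENVALUE FUNCTIONS: GENERIC FAILURE AND A SHARP THRESHOLD FOR THE TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear matrix inequalities are often attacked by alternating between two LMI programs. Helton and Merino predicted in 1997 that this almost never yields a local minimum. We prove the prediction, for almost all data and starting points, at every local minimum whose eigenvalue multiplicity $r$ satisfies $3\le r(r+1)/2\le n+1$. Here $n$ is the size of the larger block of variables, which is updated first. The statement is false with $n+2$ in place of $n+1$. If the LMI programs of cycle $k$ are stopped on the central path at parameter $\mu_k$, the failure persists whenever $\sum\mu_k<\infty$. The same minima become attracting when $\mu_k\downarrow0$ and $\sum\mu_k=\infty$. For $\mu_k=\mu_1k^{-a}$ with $0<a<2/3$, and for almost all data and starting points, every bounded sequence of iterates converges to a local minimum, with no restriction on its multiplicity.

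**Key words.** Bilinear matrix inequality (BMI), linear matrix inequality (LMI), eigenvalue optimization, alternating minimization, central path, generic properties.

## 1. Introduction.

In many control design problems a bilinear matrix inequality (BMI) becomes a linear matrix inequality (LMI) as soon as one of two groups of variables is frozen. It is then natural to optimize over the two groups in turn. This is the principle behind the $D$–$K$ and $V$–$K$ iterations [5, 6], and it requires only an LMI solver.

Examples show that such a scheme can stall at a point which is not locally optimal [5, 7]. Helton and Merino [9] gave evidence for a much stronger assertion: on well-behaved problems, coordinate descent *almost never* produces a local solution. We are not aware of a proof. The convergence theory of block coordinate methods [8, 18] does not decide the matter, because it requires the non-smooth part of the objective to be separable.

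Methods with convergence certificates therefore usually move all variables at once. The spectral bundle method of Noll and Apkarian [13] is of this kind, and gives subsequence convergence to critical points; see [17] for another approach. Here we return to the alternating scheme and show that its fate depends on how accurately the LMIs are solved. Contrary to the usual rule for inexact methods, summable errors lead to failure.

**1.1. BMIs and alternating LMI programs.** Let $1\le p\le n$, and write $z=(x,y)\in\mathbb R^n\times\mathbb R^p$. We consider biaffine operators with values in the space $\mathbb S^m$ of symmetric matrices,
$$\mathcal B(x,y)=A_0+\sum_i x_iA_i+\sum_j y_jB_j+\sum_{i,j}x_iy_jC_{ij},\tag{1.1}$$
and the eigenvalue program
$$\text{minimize } f(z)=\lambda_1(\mathcal B(z)).\tag{1.2}$$
The *multiplicity* of $z$ is that of the largest eigenvalue $\lambda_1(\mathcal B(z))$. Matrices whose largest eigenvalue has multiplicity $r$ form a manifold of codimension
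$$q(r)=r(r+1)/2-1.$$

Let $\mathcal C_m=\{Z\succeq0:\operatorname{tr}Z=1\}$ and $Z\bullet X=\operatorname{tr}(ZX)$. Put $\varphi_0=\lambda_1$ and, for $\mu>0$,
$$\varphi_\mu(X)=\max_{Z\in\mathcal C_m}\{Z\bullet X+\mu\log\det(mZ)\}.$$
Set $f_\mu=\varphi_\mu\circ\mathcal B$. Up to a constant, $f_\mu(z)$ is the minimum over $t$ of $t-\mu\log\det(tI-\mathcal B(z))$. Minimizing $f_\mu$ over one block thus gives the point with parameter $\mu$ on the central path of the corresponding LMI program. Its duality gap is $m\mu$.

> **Alternating LMI algorithm for (1.2)**
>
> Choose $y_0$ and tolerances $\mu_k\ge0$. For $k=1,2,\dots$ perform the following cycle.
> 1. Compute $x_k\in\operatorname{argmin}f_{\mu_k}(\cdot,y_{k-1})$.
> 2. Compute $y_k\in\operatorname{argmin}f_{\mu_k}(x_k,\cdot)$.

The classical, exact scheme is $\mu_k\equiv0$. An *orbit* is an infinite sequence of iterates $z_{k-1/2}=(x_k,y_{k-1})$, $z_k=(x_k,y_k)$. The tolerances are fixed in advance. "Almost every" refers to Lebesgue measure on the starting points or on the coefficients in (1.1).

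**1.2. Purpose.** We prove the following results.

- Let $\sum\mu_k<\infty$, which includes the exact scheme. For almost every $\mathcal B$ and $y_0$, no orbit accumulates at a local minimum with $1\le q(r)\le n$ (Theorem 3.3). In many dimensions this excludes all local minima (Corollary 3.4).
- For every $r\ge2$ there is an open set of problems and starting points, with $q(r)=n+1$, on which the exact scheme does converge to a local minimum of multiplicity $r$ (Proposition 3.5).
- If $\mu_k\downarrow0$ and $\sum\mu_k=\infty$, every local minimum which is an isolated critical point is attracting (Theorem 3.6).
- Let $\mu_k=\mu_1k^{-a}$ with $\mu_1>0$ and $0<a<2/3$. For almost every $\mathcal B$ and $y_0$, every bounded orbit converges to a local minimum (Theorem 3.9).

We do not settle the prediction of [9] for $n<q(r)\le n+p$, beyond the counterexamples just mentioned; see section 3.6.

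Several tools are borrowed. Transversality and nondegeneracy for eigenvalue programs go back to [16, 1]. The descent estimate in Theorem 3.6 is a standard smoothing argument, cf. [12]. Pulling back a local null set along the iteration is the strategy of [10]. It was applied to smooth alternating minimization in [11] and to non-smooth proximal methods in [4]. Those works show that saddle points are avoided, whereas Theorem 3.3 shows that minima are. The closest analogue of our threshold that we know is Chizat's criterion for annealed Sinkhorn iterations [3], which concerns the linear program of optimal transport.

## 2. Preparation and preliminary results.

**2.1. General definitions.** A point $z$ is *critical* if $\mathcal B'(z)^*Z=0$ for some $Z\in\mathcal C_m$ with $Z\bullet\mathcal B(z)=f(z)$. Local minima are critical. A *tilt* replaces $\mathcal B(z)$ by $\mathcal B(z)+(w^\top z)I$, which adds $w^\top z$ to every $f_\mu$. The letters $c,K$ denote positive constants which may change from line to line.

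We use two facts from [2]. A semialgebraic set of positive measure has interior points. A semialgebraic map is analytic off a semialgebraic set of lower dimension.

**Lemma 2.1.** *For $\mu>0$ the function $\varphi_\mu$ is convex and analytic. Its gradient is $Z=\mu(tI-X)^{-1}$, where $t>\lambda_1(X)$ is determined by $\operatorname{tr}Z=1$. Moreover:*

*(a) $Z$ is $\mu^{-1}$-Lipschitz in $X$, and $t-Z\bullet X=m\mu$.*

*(b) $\|\partial_\mu Z\|\le K/\mu$.*

*(c) $\partial_\mu\varphi_\mu(X)=\log\det(mZ)$. For bounded $X$ and $\mu$ this lies in $[-K(1+|\log\mu|),0]$.*

*Proof.* The optimality condition is $X+\mu Z^{-1}=tI$, and $-\log\det$ is 1-strongly convex on $\mathcal C_m$. This gives the gradient and (a). The eigenvalues $Z_i=\mu/(t-\lambda_i(X))$ satisfy $\mu\,\partial_\mu Z_i=Z_i-Z_i^2/\sum_lZ_l^2$, which gives (b). Part (c) follows from the envelope theorem, $\det(mZ)\le1$, and $Z_i\ge c\mu$. □

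Part (a) says that $\nabla f_\mu(z)$ is an $m\mu$-subgradient in the sense of [13]. As in [13, Lemma 3.2], compactness of $\mathcal C_m$ gives
$$z_j\to\bar z,\quad\mu_j\to0,\quad\nabla f_{\mu_j}(z_j)\to0\quad\Longrightarrow\quad\bar z\text{ is critical}.\tag{2.1}$$
Put $\omega(\mu)=K\int_0^\mu(1+|\log s|)\,ds$. By (c), on a given bounded set,
$$0\le f_{\mu'}-f_\mu\le\omega(\mu)-\omega(\mu')\qquad(0\le\mu'\le\mu).\tag{2.2}$$

**2.2. Nondegenerate critical points.** Let $\bar z$ have multiplicity $r$. Write $\zeta=(z,t)$, $\bar\zeta=(\bar z,f(\bar z))$ and $M(\zeta)=tI-\mathcal B(z)$. Let the columns of $Q$ be an orthonormal basis of $\ker M(\bar\zeta)$. Complete it to an orthonormal basis of $\mathbb R^m$ and partition $M$ accordingly. Near $\bar\zeta$ we have $M_{22}\succ0$, and we put
$$V=\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix},\qquad S=V^\top MV=M_{11}-M_{12}M_{22}^{-1}M_{21}\in\mathbb S^r.$$
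Then $S'=V^\top M'V$, and the epigraph of $f$ is locally $\{S\succeq0\}$. With the Lagrangian
$$L(\zeta,Y)=t-Y\bullet S(\zeta),$$
the point $\bar z$ is critical if and only if $\nabla_\zeta L(\bar\zeta,\bar Y)=0$ for some multiplier $\bar Y\succeq0$. Put $W=\nabla^2_\zeta L(\bar\zeta,\bar Y)$ and $\mathcal U=\ker S'(\bar\zeta)$. Let $E_x$ and $E_y$ be the coordinate subspaces of $(x,t)$ and of $(y,t)$.

**Definition 2.2.** *A critical point is nondegenerate if $\bar Y\succ0$, $S'(\bar\zeta)$ is onto, and the form $W$ is nonsingular on $\mathcal U$. It is regular if, in addition, the restrictions of $S'(\bar\zeta)$ to $E_x$ and $E_y$ have maximal rank.*

The conditions on $S'$ and $W$ in the first sentence mean that the Jacobian of $(\nabla_\zeta L,S)$ with respect to $(\zeta,Y)$ is invertible. A nondegenerate critical point has a unique multiplier. It is also isolated, because nearby critical points have nearby multipliers, hence multiplicity $r$, and so solve $(\nabla_\zeta L,S)=0$.

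A nondegenerate critical point is a local minimum if and only if $W\succ0$ on $\mathcal U$. For necessity, restrict $t$ to the manifold $\mathcal M=\{S=0\}$. For sufficiency, note that on the epigraph, with $d=\zeta-\bar\zeta$,
$$t-\bar t\ge\tfrac12d^\top Wd+c\|S(\zeta)\|-o(\|d\|^2).$$

**Lemma 2.3.** *For almost every $\mathcal B$, all critical points are regular, they are finite in number, and their values are distinct.*

*Proof.* Fix $r$ and put $q=q(r)$. Let $\mathcal I$ be the set of triples $(\mathcal B,z,Z)$ such that $z$ has multiplicity $r$, $Z=QYQ^\top$ with $Y\in\mathbb S^r$ of trace one, and $\mathcal B'(z)^*Z=0$. Locally $\mathcal I$ is defined by $(\nabla_\zeta L,S)=0$.

These equations are independent. Adding a constant to $\mathcal B$ moves $S$, a tilt vanishing at $z$ moves only $\nabla_zL$, and scaling $Y$ moves only $\partial_tL$. So $\mathcal I$ is a semialgebraic manifold of the same dimension as the space of operators. By Sard's theorem, almost every $\mathcal B$ is a regular value of its projection to that space. At a regular value the Jacobian in $(\zeta,Y)$ is invertible.

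The subset $\det Y=0$ of $\mathcal I$ has lower dimension. Given $z$, $\mathcal B(z)$ and $Y$, the $n+p$ matrices $Q^\top\partial_i\mathcal B(z)Q$ range freely over the $q$-dimensional space $Y^\perp$. Hence the subsets where the first $n$, or the last $p$, fail to have maximal rank also have lower dimension. All these subsets project to null sets. Since $I\notin Y^\perp$, this proves regularity.

The critical set is then discrete and semialgebraic, hence finite. Finally, a nondegenerate critical point $\bar z$ continues analytically with $\mathcal B$, and its value has gradient $\bar z$ with respect to a tilt. Two such values therefore agree only on countably many hypersurfaces. □

**2.3. Central paths.** Let $E$ be $E_x$, $E_y$ or the whole space, with orthogonal projection $P_E$. Consider the system
$$P_E\nabla_\zeta\big(L(\zeta,Y)-\mu\log\det M_{22}(\zeta)-g^\top z\big)=0,\qquad S(\zeta)=\mu Y^{-1},\qquad Y\succ0.\tag{2.3}$$
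We have $\det M=\det S\,\det M_{22}$. So for $\mu>0$ the system says that $t-\mu\log\det M-g^\top z$ is stationary along $E$. In that case $Y$ is the upper left block of $Z=\mu M^{-1}$.

**Lemma 2.4.** *Let $\bar z$ be a critical point with $\bar Y\succ0$.*

*(a) Suppose $S'(\bar\zeta)|_E$ is onto and $W$ is nonsingular on $\mathcal U\cap E$. Then near $(\bar\zeta,\bar Y)$, and for small $(g,\mu)$, system (2.3) determines $(P_E\zeta,Y)$ uniquely and analytically in terms of $g$, $\mu$ and the remaining variables.*

*(b) Let $E=E_x$ or $E_y$, $g=0$ and $\mu\ge0$. A solution $(\zeta,Y)$ of (2.3) minimizes $f_\mu$ over the corresponding block. Every sufficiently close minimizer over that block also solves (2.3), with a multiplier close to $Y$.*

*Proof.* Part (a) is the implicit function theorem. For $\mu>0$, part (b) follows from convexity in each block.

For $\mu=0$, the matrix $Z=VYV^\top$ is a dual solution of the LMI program. Every minimizer $\zeta'$ therefore satisfies $M(\zeta')Z=0$. If $\zeta'$ is close to $\zeta$, this gives $V(\zeta')=V(\zeta)$ and $S(\zeta')=0$. So $(\zeta',Y)$ solves (2.3). □

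The set of block minimizers is convex. In the situation of (a), the block minimizer is therefore unique.

**2.4. Null sets.** To pass from local to global statements, we must know that a cycle does not send a set of positive measure into a null set. This is not evident, since solutions of LMI programs concentrate on sets of lower dimension.

**Lemma 2.5.** *Fix $\mu\ge0$. For almost every $\mathcal B$ the following holds. For every null set $\mathcal N\subset\mathbb R^p$, the points $y$ from which one cycle with tolerance $\mu$ can end in $\mathcal N$ form a null set.*

*Proof.* 1) Write the cycle as $y\mapsto x'\mapsto y'$. Almost every tilt of a finite convex function has at most one minimizer, because the conjugate is differentiable almost everywhere in its domain [15, Thm. 25.5]. We apply this first to tilts in $x$, and then to tilts in $y$, which do not affect $x'$. So for almost every $(\mathcal B,y)$, the points $x'$ and $y'$ are unique when they exist.

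Their optimality conditions are semialgebraic. Hence they are analytic in $(\mathcal B,y)$ off a null set. By Fubini's theorem and the inverse function theorem, it suffices to show that $J=\partial y'/\partial y$ cannot be singular on an open set of pairs $(\mathcal B,y)$.

Suppose it is. If $y'=y$ on an open set, then $J=I$ there. So we may assume $y'\ne y$.

2) The first program minimizes $\varphi_\mu(X+Ax)$, where $X=\mathcal B(0,y)$ and $A=\partial_x\mathcal B(\cdot,y)$. Let $\chi(X,A)$ be its solution and $\Theta(X,A)$ its value. The increment $\delta=y'-y$ minimizes $\varphi_\mu(\hat X+B\delta)$, where $\hat X=X+A\chi$ and $B=\partial_y\mathcal B(x',\cdot)$.

Let $C$ be the bilinear part of $\mathcal B$. Then $(y,X,A,B,C)$ are local coordinates on our open set. After shrinking it, $\chi$, $\Theta$ and $\delta(X,A,B)$ are analytic, and $(X,A)\mapsto\hat X$ has constant rank. The differential of $\delta$ in $(X,A)$ then factors through that of $\hat X$.

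By the chain rule, $J$ is polynomial in $C$ when the other coordinates are fixed. So $\det J=0$ for *every* $C$.

3) Fix a base point, and translate so that $y=0$ and $x'=0$. Put $N_0=\chi_XB$. Since $\chi(X+Aw,A)=\chi(X,A)-w$, replacing $B$ by $B+AR_0$ replaces $N_0$ by $N_0-R_0$. As $p\le n$, we may choose the base point so that $N_0$ is injective.

Let $Z$ be a dual solution of the first program. The subgradient inequality gives $\Theta_X=Z$ and $\Theta_A[D]=Z\bullet D\chi$. In particular, $\chi$ is the gradient of $\Theta$ with respect to a tilt. Exchanging derivatives, we find at the base point, where $\chi=0$,
$$\chi_A[D]=G\,D^*Z.$$
Here $G$ is the Hessian of $\Theta$ with respect to the tilt, and so is symmetric.

4) Choose a row vector $\ell$ with $\ell\delta=1$. For a $p\times n$ matrix $R$, take
$$C[x,y]=(\ell y)\,BRx.$$
Put $\gamma=B^*Z$ and $\kappa=R^\top\gamma$. A displacement $h$ of $y$ now has the following first-order effects.

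- It changes $A$ by $(\ell h)BR$. So $x'$ moves by $Nh$, where $N=N_0+G\kappa\ell$.
- It changes $\hat X$ by $(B+AN)h$.
- It changes $B$ by $B\Lambda$, where $\Lambda=(RNh)\ell$.

Replacing $B$ by $B(I+\Lambda)$ replaces $\delta$ by $(I+\Lambda)^{-1}\delta$. Consequently
$$J=J_0+FG\kappa\,\ell-R\,(N_0+G\kappa\ell)$$
with matrices $J_0,F$ independent of $R$.

If $\gamma=0$, then $J=J_0-RN_0$ can be any matrix. Let $\gamma\ne0$. The row
$$\gamma^\top J=\gamma^\top J_0+(\gamma^\top FG\kappa)\ell-\kappa^\top N_0-(\kappa^\top G\kappa)\ell$$
depends only on $\kappa$. It is a nonzero polynomial: if $G\ne0$ its quadratic term is nonzero, and otherwise its linear term is.

Fix $\kappa$ such that this row is nonzero and $N$ is injective. Varying $R$ subject to $R^\top\gamma=\kappa$ adds to $J$ an arbitrary matrix with range in $\gamma^\perp$. So $J$ can be made invertible, a contradiction. □

## 3. Convergence analysis.

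**3.1. The cycle near a local minimum.** The reason for failure is a dimension count. When both block steps preserve the multiplicity, each loses up to $q$ degrees of freedom, whereas a joint step loses $q$ only once.

**Lemma 3.1.** *Let $\bar z=(\bar x,\bar y)$ be a regular local minimum with $1\le q=q(r)\le n$. For $y$ near $\bar y$ and small $\mu\ge0$, the cycle is unique and is given by a map $T(y,\mu)$ which is analytic near $(\bar y,0)$. The map $T(\cdot,0)$ has a manifold of fixed points through $\bar y$ of dimension $\min(p,q)\ge1$. Its derivative at $\bar y$ is, in a suitable norm, a strict contraction on an invariant complement of the tangent space.*

*Proof.* The restriction $S'(\bar\zeta)|_{E_x}$ is onto, and $W\succ0$ on $\mathcal U$. By Lemma 2.4, the first step produces $x,t,Y$ which are analytic in $(y,\mu)$.

1) *Let $p\ge q$.* Lemma 2.4 also applies to the second step, so $T$ is analytic. Give $\mathcal U$ the scalar product $W$, and put $U_x=\mathcal U\cap E_x$ and $U_y=\mathcal U\cap E_y$. These subspaces meet only in $0$, because $\partial_tS(\bar\zeta)=I$. We have
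$$\dim\mathcal U=n+p-q,\qquad\dim U_x=n-q,\qquad\dim U_y=p-q.$$
Let $\Pi_x,\Pi_y$ be the orthogonal projections of $\mathcal U$ onto $U_x^\perp,U_y^\perp$.

Linearize (2.3) at $\mu=0$. The first step sends $dy$ to the unique vector of $U_x^\perp$ with that $y$-component, and the second step applies $\Pi_y$. So $\partial_yT(\bar y,0)$ is conjugate to $\Pi_x\Pi_y$ on $U_x^\perp$. This operator is self-adjoint with spectrum in $[0,1]$. Its eigenspace for the eigenvalue 1 is $(U_x+U_y)^\perp$, of dimension $q$.

Now consider the points of $\mathcal M$ at which $dt$ vanishes on both $\ker S'\cap E_x$ and $\ker S'\cap E_y$. The linearization of these equations at $\bar\zeta$ is $d\mapsto W(d,\cdot)|_{U_x\oplus U_y}$, which is onto. So they define a manifold with tangent space $(U_x+U_y)^\perp$. Its points solve (2.3) for each block, with two possibly different multipliers near $\bar Y$. Its projection to the $y$-space is the required manifold of fixed points.

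2) *Let $p<q$.* Now $S'(\bar\zeta)|_{E_y}$ is injective. We seek the result of the second step in the form $(y,t)+\mu h$. Since $S(x,y,t)=\mu Y^{-1}$, the function
$$\Sigma(h,y,\mu)=\mu^{-1}S\big(x,(y,t)+\mu h\big)$$
extends analytically to $\mu=0$, with value $Y^{-1}+S'h$. With the multiplier $\Sigma^{-1}$, system (2.3) becomes
$$P_{E_y}\big(\nabla t-S'^*\Sigma^{-1}-\mu\nabla\log\det M_{22}\big)=0.$$
At $(\bar y,0)$ it has the solution $h=0$. Its derivative in $h$ is $h\mapsto P_{E_y}S'^*(\bar Y(S'h)\bar Y)$, which is positive definite by injectivity. So there is a locally unique analytic solution $h(y,\mu)$.

By Lemma 2.4(b) this solution gives a block minimizer. The minimizer is unique: for $\mu>0$ because $h$ is isolated, and for $\mu=0$ because $S$ is locally injective in $(y,t)$. Thus $T$ is analytic and $T(\cdot,0)$ is the identity. □

**3.2. Summable tolerances.**

**Lemma 3.2.** *Let $\bar z$ be as in Lemma 3.1 and let $\sum\mu_k<\infty$. There is a neighborhood $U$ of $\bar y$ such that, for all large $k_0$, every orbit with $y_{k_0}\in U$ converges. The values $y_{k_0}\in U$ for which the limit is $\bar z$ lie in a Lipschitz graph of codimension $\min(p,q)$. Every orbit accumulating at $\bar z$ converges to it.*

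*Proof.* Choose local coordinates $y=(u,v)$ centered at $\bar y$, such that the fixed manifold is $v=0$ and $\partial_yT(\bar y,0)$ is block diagonal. In a suitable norm, and for some $\theta<1$, we have near $(\bar y,0)$
$$\|\partial_vT^v\|\le\theta,\qquad\|\partial_vT^u\|+\|\partial_\mu T\|\le K,\qquad\|\partial_uT-(I,0)\|\le K(\|v\|+\mu).\tag{3.1}$$
The last estimate holds because $T((u,0),0)=(u,0)$. Therefore
$$\|v_{k+1}\|\le\theta\|v_k\|+K\mu_{k+1},\qquad\|u_{k+1}-u_k\|\le K(\|v_k\|+\mu_{k+1}).$$
Put $\sigma=\|y_{k_0}-\bar y\|+\sum_{k>k_0}\mu_k$. If $\sigma$ is small, induction shows that the orbit stays in the chart and
$$\sum_{k\ge k_0}\big(\|v_k\|+\|u_{k+1}-u_k\|\big)\le K\sigma.$$
So the orbit converges, and $y_k$ stays within $K\sigma$ of $\bar y$. This proves the first and the last assertion.

Take two such orbits which both converge to $\bar z$, and let $\Delta u_k,\Delta v_k$ be their differences. By (3.1) there are $\epsilon_k\ge0$ with $\sum_{k\ge k_0}\epsilon_k\le K\sigma$ such that
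$$\|\Delta v_{k+1}\|\le\theta\|\Delta v_k\|+\epsilon_k\|\Delta u_k\|,\qquad\|\Delta u_{k+1}-\Delta u_k\|\le K\|\Delta v_k\|+\epsilon_k\|\Delta u_k\|.$$
Let $D=\sup_{k\ge k_0}\|\Delta u_k\|$. The first inequality gives $\sum\|\Delta v_k\|\le K(\|\Delta v_{k_0}\|+\sigma D)$. Since $\Delta u_k\to0$, the second gives $D\le K(\|\Delta v_{k_0}\|+\sigma D)$. For small $\sigma$ we conclude that $\|\Delta u_{k_0}\|\le2K\|\Delta v_{k_0}\|$. □

We can now prove the first main result.

**Theorem 3.3.** *Let $1\le p\le n$, and fix tolerances $\mu_k\ge0$ with $\sum\mu_k<\infty$, for instance $\mu_k\equiv0$. For almost every $\mathcal B$ and almost every $y_0$, no orbit starting at $y_0$ accumulates at a local minimum of $f$ whose multiplicity $r$ satisfies*
$$3\le r(r+1)/2\le n+1.$$

*Proof.* Let $\mathcal B$ satisfy Lemma 2.3, and Lemma 2.5 for each of the countably many $\mu_k$. There are finitely many minima to consider, all regular. If an orbit accumulates at one of them, then by Lemma 3.2 some $y_{k_0}$ lies in a null set which depends only on $k_0$ and on that minimum. Applying Lemma 2.5 $k_0$ times, we see that $y_0$ lies in a null set. Take the union over $k_0$ and the minima. □

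**Corollary 3.4.** *Suppose in addition that $m\le n$ and that no number $r(r+1)/2$ lies in $(n+1,\,n+p+1]$. Then for almost every $\mathcal B$ and $y_0$, no orbit accumulates at any local minimum of $f$.*

*Proof.* At a regular minimum $S'$ is onto, so $r(r+1)/2\le n+p+1$. For affine operators this is the bound of [14]. It remains to exclude $r=1$.

Let $v$ be the leading eigenvector. By criticality, $d\mapsto(\partial_x\mathcal B(\bar z)d)v$ maps $\mathbb R^n$ into $v^\perp$. It has a nonzero kernel since $n\ge m$. Along this kernel $f$ is locally constant, which contradicts nondegeneracy. □

These hypotheses hold, for example, when $n=\nu(\nu+1)/2\ge m$ and $p<\nu$. These are the dimensions of a symmetric matrix variable of order $\nu$ coupled with a few design parameters.

**3.3. The bound on the multiplicity.** Without some restriction on $r$, the prediction of [9] is false even at non-smooth minima.

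**Proposition 3.5.** *Let $m=r\ge2$, $n=q(r)-1$ and $p=1$. There is a nonempty open set of pairs $(\mathcal B,y_0)$ for which the exact scheme converges linearly to a strict local minimum of multiplicity $r$.*

*Proof.* We first construct a linear isomorphism $\mathcal B$ onto the traceless matrices such that, for $y>0$, both steps have unique solutions and the cycle multiplies $y$ by $1/2$ or $1/4$.

For $r=2$ take
$$\mathcal B(x,y)=\begin{bmatrix}x+y&y\\y&-x-y\end{bmatrix}.$$
Then $f^2=(x+y)^2+y^2$, so $x'=-y$ and $y'=y/2$.

For $r\ge3$ put
$$P=I-re_1e_1^\top,\qquad P'=I-re_re_r^\top,\qquad D=\operatorname{diag}(-2,3,0,\dots,0,-1).$$
Let $A_1,\dots,A_n$ be a basis of $\{X:\operatorname{tr}X=D\bullet X=0\}$, and set $\mathcal B=\sum x_iA_i+y(P-P'/2)$.

For $y=4/3$ the first step minimizes $t=\lambda_1(X)$ subject to $\operatorname{tr}X=0$ and $D\bullet X=2r$. We have $2r=-D\bullet(tI-X)\le2rt$, with equality only for $X=P$. So $P$ is the unique solution.

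The second step minimizes $\lambda_1\big((1+s)P-sP'/2\big)$ over $s$. The first diagonal entry is strictly decreasing in $s$, and the second is strictly increasing. At $s=-1$ both equal the largest eigenvalue. So $s=-1$ and $y'=1/3=y/4$.

Now let $\tilde{\mathcal B}$ be any biaffine operator close to $\mathcal B$. By the implicit function theorem, $\tilde{\mathcal B}(\tilde z)=\tilde tI$ for some $(\tilde z,\tilde t)$ near $0$. The operators
$$z\mapsto s^{-1}\big(\tilde{\mathcal B}(\tilde z+sz)-\tilde tI\big),\qquad0<s\le1,$$
are uniformly close to $\mathcal B$. Their largest eigenvalue is positive on the unit sphere, so $\tilde z$ is a strict local minimum.

A unique minimizer of a convex function is stable under convex perturbations which are small on bounded sets. Hence one cycle for any of these operators sends $y=1$ into $(1/8,3/4)$, with $x'$ bounded. By induction, every orbit of $\tilde{\mathcal B}$ with $0<y_0-\tilde y<1$ converges linearly to $\tilde z$. □

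**3.4. Non-summable tolerances.** From now on $\mu_k>0$. The index $j$ runs through the integers and half-integers. We put $\mu_{k-1/2}=\mu_k$ and $g_j=\nabla f_{\mu_j}(z_j)$. Then $g_k$ has zero $y$-component, and $g_{k-1/2}$ has zero $x$-component.

By Lemma 2.1(a), the restriction of $f_\mu$ to a block has a $K/\mu$-Lipschitz gradient as long as the other block stays bounded. A step therefore decreases $f_\mu$ by at least $c\mu$ times the squared norm of the block gradient.

**Theorem 3.6.** *Let $\mathcal B$ be any biaffine operator. Let $\mu_k\downarrow0$ and $\sum\mu_k=\infty$.*

*(a) Along every bounded orbit $f(z_j)$ converges, and some accumulation point is critical.*

*(b) Let $\bar z$ be a local minimum which is an isolated critical point. There is a neighborhood $U$ of $\bar y$ such that, for all large $k_0$, every orbit with $y_{k_0}\in U$ converges to $\bar z$.*

*Proof.* (a) By (2.2), the sequence $f_{\mu_j}(z_j)+\omega(\mu_j)$ is nonincreasing. It is bounded below, and it differs from $f(z_j)$ by $o(1)$. The second step of cycle $k$ decreases it by at least $c\mu_k\|g_{k-1/2}\|^2$. Hence $\liminf\|g_{k-1/2}\|=0$, and (2.1) applies.

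(b) Choose a closed ball about $\bar z$ in which $\bar z$ is the only critical point and the only minimizer. Let $f\ge f(\bar z)+3\eta$ on its boundary, where $\eta>0$. Choose $U$ and $k_0$ such that $(\bar x,y)$ lies in the ball with $f(\bar x,y)\le f(\bar z)+\eta$ for $y\in U$, and such that $\omega(\mu_{k_0})\le\eta$.

Join $(\bar x,y_{k_0})$ and the subsequent iterates by segments. By block convexity and (2.2), $f\le f(\bar z)+2\eta$ along this path for as long as it stays in the ball. So it never reaches the boundary. By (a), $f(z_j)\to f(\bar z)$, whence $z_j\to\bar z$. □

For tolerances decreasing to zero, Lemma 3.2 and Theorem 3.6 give an exact criterion: *a regular local minimum with $1\le q(r)\le n$ is attracting, in the sense of (b), if and only if $\sum\mu_k=\infty$.*

**3.5. Convergence to local minima.** Let $\bar z$ be a nondegenerate critical point. Lemma 2.4(a), applied to the whole space, gives a map $\psi$ which is analytic near $(0,0)$ and satisfies
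$$\psi(0,0)=\bar z,\qquad\nabla f_\mu(\psi(g,\mu))=g\quad(\mu>0).$$
The Hessian of $f_\mu$ may be of order $1/\mu$, but its inverse $\partial_g\psi$ stays smooth up to $\mu=0$. We therefore use the gradient as a coordinate.

**Lemma 3.7.** *Suppose the critical points of $f$ are nondegenerate and have distinct values. Let $\mu_k=\mu_1k^{-a}$ with $0<a<1$. Then every bounded orbit converges to a critical point $\bar z$, and for large $j$*
$$z_j=\psi(g_j,\mu_j),\qquad\|g_j\|\le\frac K{j\sqrt{\mu_j}}.$$

*Proof.* 1) By Theorem 3.6(a), $f(z_j)\to f(\bar z)$ for a unique critical point $\bar z$. We claim that there is $\eta>0$ such that, for large $j$ and $0<\mu\le\mu_j$,
$$\|\nabla f_\mu(z_j)\|\le2\eta\quad\Longrightarrow\quad z_j=\psi(\nabla f_\mu(z_j),\mu).\tag{3.2}$$
Indeed, take a sequence along which $j\to\infty$ and these gradients tend to zero. By (2.1), the points tend to $\bar z$. The matrices $Z$ of Lemma 2.1 tend to the unique dual matrix $Q\bar YQ^\top$, and $t\to f(\bar z)$. The uniqueness in Lemma 2.4(a) then gives (3.2).

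2) Put $\bar f(\mu)=f_\mu(\psi(0,\mu))$ and $e_k=f_{\mu_k}(z_k)-\bar f(\mu_k)$, so that $e_k\to0$. For $z=\psi(g,\mu)$,
$$f_\mu(z)-\bar f(\mu)=\int_0^1s\,g^\top\partial_g\psi(sg,\mu)\,g\,ds=O(\|g\|^2).$$
Hence for large $k$
$$|e_k|\le K\|g_k\|^2,\tag{3.3}$$
the case $\|g_k\|>\eta$ being trivial.

3) Let $\mu\in[\mu_{k+1},\mu_k]$. This interval has length $O(\mu_k/k)$, so Lemma 2.1(b) gives $\nabla f_\mu(z_k)=g_k+O(1/k)$. The two steps of the next cycle therefore yield
$$f_{\mu_{k+1}}(z_k)-f_{\mu_{k+1}}(z_{k+1})\ge2c\mu_k\big(\|g_k\|^2+\|g_{k+1/2}\|^2\big)-K\mu_k/k^2.\tag{3.4}$$

Next we estimate the effect of changing the tolerance. By Lemma 2.1(c), $\partial_\mu\big(f_\mu(z_k)-\bar f(\mu)\big)$ is the difference between the values of $\log\det Z$ at $z_k$ and at $\psi(0,\mu)$. It is always $O(\log k)$.

If $\|g_k\|\le\eta$, it is $O(\|g_k\|+1/k)$. This follows from (3.2) and
$$\log\det Z=\log\det Y-\log\det M_{22}+(m-r)\log\mu,$$
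where the first two terms are analytic in $(g,\mu)$.

In both cases, for large $k$, the integral over $[\mu_{k+1},\mu_k]$ is at most $c\mu_k\|g_k\|^2+K\mu_k/k^2$ in absolute value. With (3.4) we obtain
$$e_{k+1}\le e_k-c\mu_k\big(\|g_k\|^2+\|g_{k+1/2}\|^2\big)+K\mu_k/k^2.\tag{3.5}$$

4) By (3.3) and (3.5), there are constants $c_1,K_1>0$ such that for large $k$
$$e_{k+1}\le e_k-c_1\mu_k\big(|e_k|-K_1k^{-2}\big).$$
If $e_k<-K_1k^{-2}$ for one large $k$, the sequence decreases from then on. This contradicts $e_k\to0$.

For an upper bound put $\tilde e_k=e_k-2K_1k^{-2}$. Since $k\mu_k\to\infty$, we have $\tilde e_{k+1}\le(1-c_1\mu_k)\tilde e_k$ for large $k$. So $\tilde e_k\le K\exp(-ck^{1-a})$.

Thus $|e_k|\le Kk^{-2}$, and (3.5) gives the bound on $g_j$. In particular $g_j\to0$, and (3.2) shows that $z_j\to\bar z$. □

**Lemma 3.8.** *Let $\bar z$ be a nondegenerate critical point which is not a local minimum. Let $\mu_k=\mu_1k^{-a}$ with $0<a<1$, and let $b>0$. For large $k_0$, the values $y_{k_0}$ of the orbits satisfying*
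$$z_j=\psi(g_j,\mu_j),\qquad\|g_j\|\le\mu_jj^{-b}\qquad\text{for all }j>k_0\tag{3.6}$$
*form a null set.*

*Proof.* 1) Put $G_\mu=\partial_g\psi(0,\mu)$. For $\mu>0$ its inverse $H_\mu$ is the Hessian of $f_\mu$ at $\psi(0,\mu)$. We have $\|H_\mu\|\le K/\mu$, and both diagonal blocks of $H_\mu$ are positive semidefinite.

There is $d\in\mathcal U$ with $d^\top Wd<0$. Choose $Y_1$ such that $Wd-S'^*Y_1=(g,0)$ has zero $t$-component. Linearizing (2.3) gives $g^\top G_0g=d^\top Wd<0$. So $H_\mu$ has a negative eigenvalue for small $\mu$.

It follows that $G_\mu$ is not positive definite on $\{0\}\times\mathbb R^p$. Otherwise $H_\mu$ would be positive definite on $G_\mu(\{0\}\times\mathbb R^p)$. This space would be an $H_\mu$-orthogonal complement of $\mathbb R^n\times\{0\}$, and we would get $H_\mu\succeq0$.

2) Take two orbits satisfying (3.6), and put
$$\delta_j=g_j-\tilde g_j,\qquad\Phi_j=\delta_j^\top G_{\mu_j}\delta_j.$$
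Consider the step from $j$ to $j^+=j+1/2$. Let $P$ project onto the block being updated. Write $\mu=\mu_{j^+}$, $G=G_\mu$, $H=H_\mu$ and $\sigma=\|\delta_j\|+\|\delta_{j^+}\|$. We have $P\delta_j=\delta_j$ and $P\delta_{j^+}=0$.

The vector $w=(z_j-\tilde z_j)-(z_{j^+}-\tilde z_{j^+})$ satisfies $Pw=w$. By (3.6), the smoothness of $\psi$, and $\mu_j-\mu=o(\mu)$,
$$w=G(\delta_j-\delta_{j^+})+\rho,\qquad\|\rho\|=o(\mu)\sigma.$$
All $o$-terms refer to $j\to\infty$ and are uniform over the orbits. Hence $Hw=\delta_j-\delta_{j^+}+o(\sigma)$. Since $0\preceq PHP\preceq(K/\mu)I$,
$$w^\top Hw\ge c\mu\|PHw\|^2\ge c\mu\|\delta_j\|^2-o(\mu)\sigma^2.$$
On the other hand $w^\top\delta_{j^+}=0$, so
$$w^\top Hw=w^\top(\delta_j+\delta_{j^+})+\rho^\top Hw=\Phi_j-\Phi_{j^+}+o(\mu)\sigma^2.$$
We sum over all steps from $j$ on. Consecutive tolerances are comparable, so the error terms are absorbed. As $\delta_i\to0$, we get for large $j$
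$$\Phi_j\ge\tfrac c2\,\mu_j\|\delta_j\|^2.\tag{3.7}$$

3) Take $j=k_0+1/2$. The gradients $g_j$ of the orbits (3.6) lie in $\{0\}\times\mathbb R^p$. By 1) and (3.7), their differences avoid a fixed nonempty open cone in that space. They therefore lie in a Lipschitz hypersurface. Since $y_{k_0}$ is the $y$-component of $\psi(g_j,\mu_j)$, it lies in a null set. □

This gives the second main result.

**Theorem 3.9.** *Let $1\le p\le n$ and $\mu_k=\mu_1k^{-a}$, with $\mu_1>0$ and $0<a<1$. For almost every $\mathcal B$, every bounded orbit converges to a critical point of $f$. If $a<2/3$, then for almost every $\mathcal B$ and almost every $y_0$, every bounded orbit starting at $y_0$ converges to a strict local minimum of $f$.*

*Proof.* The first assertion follows from Lemmas 2.3 and 3.7. Let $a<2/3$, and fix $0<b<1-3a/2$. By Lemma 3.7, a bounded orbit satisfies (3.6) for all large $k_0$. If its limit is not a local minimum, $y_{k_0}$ lies in the null set of Lemma 3.8. Pull these countably many sets back with Lemma 2.5. Finally, nondegenerate local minima are strict. □

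**3.6. Comments and limitations.** Theorem 3.3 does not cover $n<q(r)\le n+p$. Proposition 3.5 shows that the exact scheme can succeed at the upper end of this range, at least for $p=1$.

For $n<q(r)<n+p$, both block restrictions of $S'$ are injective at a regular minimum. Their adjoints are onto, so positive definite block multipliers persist along $\mathcal M$. All nearby points of $\mathcal M$ are then fixed by the exact scheme. We expect almost sure failure here too. However, Lemma 2.4(a) applies to neither step, and we have no proof.

We also do not know whether saddle points are avoided for $2/3\le a<1$.

The generic statements perturb all coefficients in (1.1). A structured family, such as the BMIs coming from a Lyapunov inequality, is a null set in that space. For such families Theorem 3.6 holds as stated, while Lemmas 3.1, 3.2 and 3.7 apply only after their nondegeneracy hypotheses have been checked.

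## 4. Conclusion.

For generic biaffine operators, alternating LMI steps with summable tolerances almost never reach a local minimum of multiplicity $r$ with $3\le r(r+1)/2\le n+1$. This proves the prediction of Helton and Merino in that range, and the upper bound cannot be raised to $n+2$. Among tolerances decreasing to zero, such a minimum is attracting exactly when their sum diverges. With tolerances $\mu_1k^{-a}$, $0<a<2/3$, bounded orbits of the same scheme converge to local minima for almost all data and starting points, and the multiplicity never has to be estimated.
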